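\documentclass[onecolumn,journal,12pt]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Est}{E_{\rm st}}
\newcommand{\Esc}{E_{\rm st}^{\dagger}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{LOCC Compression of Mixed States via Restricted Storage:
Entangled Isotropic States Are Incompressible}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two parties put $n$ copies of a bipartite state into a quantum storage by LOCC,
and later regenerate almost all of the copies by LOCC.
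Correlations with a reference system need not be preserved.
For a pure state, the optimal storage rate equals the entanglement cost.
We show that this fails for mixed states by the largest possible margin.
Every entangled isotropic state on $\C^d\otimes\C^d$ needs the full rate $\log d$,
however weak its entanglement is.
The same holds for every entangled two-qubit state with maximally mixed marginals.
We also determine the rate for two further classes.
It is the larger marginal entropy on an explicit open set that contains all pure states of full Schmidt rank.
It is given by a Koashi--Imoto formula whenever the relative entropy of entanglement equals the coherent information,
which covers all maximally correlated states.
In all three cases the converse is exponentially strong,
and it allows separable operations and unlimited classical memory.
The main tool is a stability theorem for Rains' bound that is uniform in the number of copies.
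The rate of an arbitrary mixed state remains open.
\end{abstract}

\section{Introduction}

Entanglement is often distributed before it is used, and in the meantime it occupies quantum memory.
Kumagai and Hayashi \cite{KH} modelled this situation as conversion via restricted storage.
Copies of an initial state are mapped into a small bipartite system by local operations and classical communication (LOCC),
and a second LOCC map produces copies of a target state from that system.
When the two states coincide, the task is called LOCC compression.
They found the first- and second-order rate regions for pure states,
and they listed the extension to mixed states as an open problem.

The first-order answer for pure states is that the storage has to hold the entanglement and nothing else.
For a mixed state $\rho$, the corresponding guess is the entanglement cost $E_C(\rho)$ \cite{HHT}.
Let $\Est(\rho)$ be the least storage rate at which almost all copies can be regenerated.
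Teleportation and Schumacher compression \cite{Sch} give
\begin{equation}
E_C(\rho)\le \Est(\rho)\le\max\{S(\rho_A),S(\rho_B)\}. \label{trivial}
\end{equation}
The lower bound is attained by pure states, and also by separable states, which need no storage.
It is the only lower bound that we know of in the literature.
For weakly entangled states the two sides of (\ref{trivial}) can be almost $0$ and $\log d$.

In this paper, we determine $\Est$ for three classes of mixed states.
The first contains all entangled isotropic states and all entangled two-qubit states with maximally mixed marginals.
For these, $\Est=\log d$ (Theorem \ref{main1}).
Thus, as a Bell pair is depolarized, its storage rate stays at one qubit until the state becomes separable, and then jumps to zero.
It follows that there are open sets of states on which $E_C$ is arbitrarily small and $\Est$ is arbitrarily close to $\log d$.
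The second class is an explicit open set on which the upper bound in (\ref{trivial}) is exact (Theorem \ref{main2}).
It contains all sufficiently small perturbations of a pure state of full Schmidt rank,
and typical states of any fixed rank $r\ge25$ in large dimension.
The third class consists of the states whose relative entropy of entanglement equals their coherent information.
For these, the parties can save the classical part and the redundant part of one local system, and nothing more (Theorem \ref{main3}).

Three lines of earlier work are close to our problem.
The first is mixed-state source coding \cite{KI01,KW,Kato},
where the encoder must preserve correlations with a reference that it cannot access.
Those converses do not apply here, since our two parties know $\rho$, both act on it, and may discard and re-prepare any part of it.
The second is the irreversibility of entanglement \cite{VDC},
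which Dong, Song, Ye and Wang \cite{DSYW} recently proved for generic mixed entangled states.
Irreversibility excludes one storage scheme, namely distillation followed by dilution.
Our converses exclude every stored state of too small a dimension, whether pure or mixed.
The third is the classification of exact single-copy reversible conversions of generic states by Song and Zong \cite{SZ}.
It does not treat collective operations with an error and a small loss of copies,
which are what make pure states compressible.

The difficulty is that a lower bound of $\log d$ cannot be the value of an entanglement measure that lies below $E_C$.
We use the equality case of a monotone instead.
In each branch of a protocol, the output has small local rank.
We show that a state with the right singlet fraction and a small local entropy has strictly \emph{more} relative entropy of entanglement per copy than the isotropic input.
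Hence compression would create entanglement.

Section \ref{sec:ineq} states two inequalities for many-copy states.
Section \ref{sec:form} formulates the task and reduces it to a question about ensembles.
Section \ref{sec:rates} gives the storage rates, and Section \ref{sec:related} discusses two consequences.
The proofs are collected in Section \ref{sec:proofs}, and Section \ref{sec:concl} concludes.

\section{Two Inequalities for Many-Copy States}\label{sec:ineq}

All spaces are finite-dimensional and all logarithms are natural, so that one qubit counts as $\log2$.
We write $S$ for the entropy, $D$ for the relative entropy, $\|\cdot\|_q$ for the Schatten norm,
and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ for the fidelity.
The relative entropy of entanglement $E_R(\omega)$ is the minimum of $D(\omega\|\sigma)$ over separable states $\sigma$ \cite{VP}.
The mutual information $I(\omega)$ is the minimum over product states.
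For several pairs, both refer to the cut between Alice and Bob.

\subsection{Stability of Rains' Bound}

Let $d\ge2$, $\ket\Omega=\sum_{i=1}^d\ket{ii}$ and $\Phi=\proj\Omega/d$.
For $f\in(1/d,1)$, set
\begin{equation}
w:=\frac{d(1-f)}{d-1}\in(0,1),\qquad
W:=wI+(1-w)\proj\Omega=w(I-\Phi)+df\,\Phi. \label{W}
\end{equation}
The partial transpose of $W$ has operator norm one.
This yields the bound $E_R(\omega)\ge\tr\omega\log W^{\otimes m}$ for every state $\omega$ on $m$ pairs,
which goes back to Rains \cite{Rains}.
We show that near equality forces almost maximal local entropy.

\begin{thm}\label{stab}
For every $d\ge2$, $f\in(1/d,1)$ and $\Delta>0$, there is $\zeta=\zeta(d,f,\Delta)>0$ with the following property.
For every $m$, each state $\omega$ on $(\C^d\otimes\C^d)^{\otimes m}$ with $S(\omega_A)\le m(\log d-\Delta)$ satisfies
\[
E_R(\omega)\ge\tr\omega\log W^{\otimes m}+m\zeta .
\]
\end{thm}

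The entropy deficit of $\omega_A$ may be invisible on every small set of sites, as it is for a code space.
We therefore need an estimate for observables that act on all sites.

\begin{df}
An operator $R>0$ on $(\C^d)^{\otimes N}$ is \emph{$\kappa$-regular} if, for each site $k$,
there is an operator $R_k$ acting as the identity on that site such that
$e^{-\kappa}R_k\le R\le e^{\kappa}R_k$.
\end{df}

Let $\cD_\mu(X):=\mu X+(1-\mu)(\tr X)I/d$.
For an angle $\varphi$, set
\[
V_\varphi:=\sqrt w\,(I-\Phi)+e^{i\varphi}\sqrt{df}\,\Phi,\qquad
\mu_\varphi:=1-\frac1d\bigl|e^{i\varphi}\sqrt{df}-\sqrt w\bigr|^2 .
\]
Then $V_\varphi^\dagger V_\varphi=W$.
A bar on a vector denotes complex conjugation.

\begin{lem}\label{dep}
For every unit vector $v\in\C^d$, the vector $V_\varphi(v\otimes\bar v)$ has norm one and marginal $\cD_{\mu_\varphi}(\proj v)$ on $A$.
Each map $\cD_{\mu_\varphi}^{\otimes N}$ is positive, and $\mu_*:=\max_\varphi|\mu_\varphi|\in(0,1)$.
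\end{lem}

The next lemma is the main step toward Theorem \ref{stab}.
It extends this formula, as an approximate upper bound, to local vectors that are arbitrarily entangled across the sites.
The important point is that the loss is quadratic in $\kappa$.

\begin{lem}\label{key}
There are $\kappa_0,C>0$, depending only on $d$ and $f$, such that the following holds.
If $R$ is $\kappa$-regular with $\kappa\le\kappa_0$, then for all $\varphi$ and all $a,b\in(\C^d)^{\otimes N}$,
\[
\bigl\|(R^{1/2}\otimes I)V_\varphi^{\otimes N}(a\otimes b)\bigr\|^2
\le e^{C\kappa^2N}\,\bra a\cD_{\mu_\varphi}^{\otimes N}(R)\ket a\,\|b\|^2 .
\]
\end{lem}

Harrow and Montanaro \cite{HM} proved a related stability result:
inputs that nearly maximize the output purity of a product of depolarizing channels are close to product states.
Lemma \ref{key} is designed for the regime in which the optimum is missed by an exponential factor.
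Lemmas \ref{dep} and \ref{key} and Theorem \ref{stab} are proven in Subsections \ref{p:dep}--\ref{p:stab}.

\subsection{Strong Data Processing for the Partial Trace}

For a state $\rho$ on $AB$ with $\rho_A>0$ and for $q\ge2$, define
\[
\chi_{A,q}(\rho):=\max\Bigl\{\bigl\|\rho^{\frac1{2q}}(X\otimes I)\rho^{\frac1{2q}}\bigr\|_2^2\ \Big|\ 
\tr\rho_AX=0,\ \tr\rho_AX^\dagger X\le1\Bigr\},
\]
where $X$ need not be Hermitian. Define $\chi_{B,q}$ in the same way.
This is the squared largest singular value of a single-copy linear map, and it is continuous in $(\rho,q)$.

\begin{prp}\label{sdpi}
Let $\rho>0$ and $\chi_{A,q}(\rho)\le1/(q-1)$.
Then, for every $m$, each state $\omega$ on $(AB)^{\otimes m}$ satisfies
\[
D(\omega_A\|\rho_A^{\otimes m})\le\frac2q\,D(\omega\|\rho^{\otimes m}).
\]
\end{prp}

The proof is in Subsection \ref{p:sdpi}.
It follows the route from uniform smoothness to hypercontractivity developed by Ball, Carlen and Lieb \cite{BCL} and by Ricard and Xu \cite{RX}.

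\section{LOCC Compression via Restricted Storage}\label{sec:form}

\subsection{Two Kinds of Conversion}

Let $F^{\cal L}(\rho;n,m|M)$ be the supremum of $F(\Gamma'\circ\Gamma(\rho^{\otimes n}),\rho^{\otimes m})$
over LOCC channels $\Gamma$ into $\C^M\otimes\C^M$ and $\Gamma'$ out of it.
This is the model of \cite{KH}.

For the converses we use a larger class.
Let $F^{\cal S}(\rho;n,m|M)$ be the supremum of $F(\Lambda(\rho^{\otimes n}),\rho^{\otimes m})$ over all channels
\begin{equation}
\Lambda(X)=\sum_i(K_i\otimes L_i)X(K_i\otimes L_i)^\dagger,\qquad
\operatorname{rank}K_i\le M,\quad\operatorname{rank}L_i\le M. \label{kraus}
\end{equation}
The sum can be taken finite by Carath\'eodory's theorem.
Any two separable operations joined through $\C^M\otimes\C^M$ have this form,
even if the second may read an unlimited classical record of the first.
In particular, $F^{\cal L}\le F^{\cal S}$.

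\begin{df}
The \emph{storage rate} $\Est(\rho)$ is the infimum of all $s\ge0$ such that
\[
\lim_{n\to\infty}F^{\cal L}\bigl(\rho;n,\lfloor tn\rfloor\,\big|\,\lfloor e^{sn}\rfloor\bigr)=1\quad\text{for every }t\in(0,1).
\]
The \emph{strong converse rate} $\Esc(\rho)$ is the supremum of all $s\ge0$ for which there are $t\in(0,1)$ and $c>0$ such that
\[
F^{\cal S}\bigl(\rho;n,\lfloor tn\rfloor\,\big|\,\lfloor e^{sn}\rfloor\bigr)\le e^{-cn}\quad\text{for all large }n.
\]
It is zero if there is no such $s$.
\end{df}

Clearly $\Esc\le\Est$.
Below the rate $\Esc$, either a fixed fraction of the copies is lost or the fidelity vanishes exponentially.
Both rates are unchanged when $\rho$ is replaced by a state that is interconvertible with it by local channels.
For example, we may restrict $A$ and $B$ to the supports of the marginals.

\subsection{Reduction to Ensembles}

For an ensemble $\{p_x,\omega_x\}$ on $m$ pairs, let
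$\bar\omega:=\frac1m\sum_{k}\sum_xp_x(\omega_x)_{A_kB_k}$ be its average state on one pair.

\begin{lem}\label{red}
Let $s>\Esc(\rho)$ and $\delta>0$.
Then there are $m$ and a finite ensemble $\{p_x,\omega_x\}$ on $m$ pairs such that
\begin{itemize}
\item[(a)] $\|\bar\omega-\rho\|_1\le\delta$;
\item[(b)] $\sum_xp_xE_R(\omega_x)\le m(E_R(\rho)+\delta)$ and $\sum_xp_xI(\omega_x)\le m(I(\rho)+\delta)$;
\item[(c)] $S(\omega_{x,A})\le m(s+\delta)$ and $S(\omega_{x,B})\le m(s+\delta)$ for every $x$.
\end{itemize}
\end{lem}

The proof, in Subsection \ref{p:red}, postselects on local tomography of a random sample.
The same test is used by Wyderka et al.\ \cite{WBKBK} for the strong converse of the entanglement cost.

\section{Asymptotics for LOCC Compression of Mixed States}\label{sec:rates}

\subsection{Isotropic and Bell-Diagonal States}

\begin{thm}\label{main1}
Let $d\ge2$ and $0<x<1$.
Let $\sigma$ be a separable state on $\C^d\otimes\C^d$ with $\sigma\ket\Omega=\frac1d\ket\Omega$.
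Then $\rho=x\Phi+(1-x)\sigma$ satisfies
\[
\Esc(\rho)=\Est(\rho)=\log d,\qquad\text{whereas}\qquad E_C(\rho)\le x\log d.
\]
\end{thm}

The isotropic state with singlet fraction $1/d$ is separable \cite{HH99}.
Taking it as $\sigma$ gives all mixed entangled isotropic states.
A mixed entangled two-qubit state with maximally mixed marginals is, up to local unitaries,
Bell-diagonal with weight $f\in(1/2,1)$ on $\Phi$.
It has the above form with $x=2f-1$.
Here $\sigma$ is Bell-diagonal with weight $1/2$ on $\Phi$, and hence is separable \cite{HH96}.
The pure case $\rho=\Phi$ is covered by Theorem \ref{main2}.

The gap between $E_C$ and $\Est$ does not depend on symmetry.

\begin{cor}\label{open}
For every $d\ge2$ and $\epsilon>0$, there is a nonempty open set of states on $\C^d\otimes\C^d$
on which $E_C<\epsilon$ and $\Esc\ge\log d-\epsilon$.
\end{cor}

Theorem \ref{main1} and Corollary \ref{open} are proven in Subsection \ref{p:main1}.

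\subsection{An Open Set with an Exact Rate}

\begin{thm}\label{main2}
Suppose that $\rho_A,\rho_B>0$, $\chi_{A,4}(\rho)<1/3$ and $\chi_{B,4}(\rho)<1/3$. Then
\[
\Esc(\rho)=\Est(\rho)=\max\{S(\rho_A),S(\rho_B)\}.
\]
\end{thm}

\begin{cor}\label{random}
The assumptions of Theorem \ref{main2} hold in the following cases.
\begin{itemize}
\item[(i)] They hold on a neighborhood of every pure state of Schmidt rank $d$ on $\C^d\otimes\C^d$.
\item[(ii)] Fix $r\ge25$, and let $\rho$ be the marginal on $\C^d\otimes\C^d$ of a Haar-random pure state on $\C^d\otimes\C^d\otimes\C^r$.
They hold with probability tending to one as $d\to\infty$.
\end{itemize}
\end{cor}

The proofs are given in Subsections \ref{p:main2} and \ref{p:random}.

\subsection{States That Attain the Hashing Bound}

We use the Koashi--Imoto theorem in its bipartite form \cite{KI02,HJPW,KW}.
If $\rho_A>0$, there are decompositions
\begin{equation}
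A=\bigoplus_jQ_j\otimes N_j,\qquad \rho=\bigoplus_jp_j\,\rho_j\otimes\tau_j, \label{KI}
\end{equation}
with states $\rho_j$ on $Q_jB$ and $\tau_j$ on $N_j$, that have the following property.
Every channel on $A$ that leaves $\rho$ invariant has a Stinespring isometry $\bigoplus_jI_{Q_j}\otimes U_j$,
where $U_j$ maps $N_j$ into $N_j$ tensored with the environment.

Every bipartite state satisfies \cite{PVP}
\begin{equation}
E_R(\omega)\ge\max\{S(\omega_A),S(\omega_B)\}-S(\omega). \label{hash}
\end{equation}

\begin{thm}\label{main3}
If $E_R(\rho)=S(\rho_A)-S(\rho)$, then
\[
\Esc(\rho)=\Est(\rho)=\sum_jp_jS(\rho_{j,Q_j}).
\]
\end{thm}

\begin{cor}\label{mc}
Let $\rho=\sum_{i,k}c_{ik}\ket{ii}\bra{kk}$ be a maximally correlated state with all $c_{ii}>0$.
Join $i$ and $k$ by an edge when $c_{ik}\ne0$.
Let $Y$ have the distribution $(c_{ii})_i$, and let $J$ be the connected component of $Y$.
Then $\Esc(\rho)=\Est(\rho)=H(Y|J)$, the conditional Shannon entropy.
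\end{cor}

Thus the rate depends on which coherences vanish, and not on the sizes of the others.
Both statements are proven in Subsection \ref{p:main3}.

\section{Related Topics}\label{sec:related}

\subsection{Relation with the Pure-State Rate Region}

Let $R(\rho\to\rho')$ be the LOCC conversion rate between entangled states without a storage constraint.
With storage rate $s$, the conversion rate is at most
\begin{equation}
\min\{R(\rho\to\rho'),\ s/E_C(\rho')\}. \label{outer}
\end{equation}
For two pure states, (\ref{outer}) is the first-order region of \cite{KH}.
It is still attained when just one of the states is pure, by storing Bell pairs.
Theorem \ref{main1} shows that it is not attained when $\rho=\rho'$ is a mixed entangled isotropic state and $E_C(\rho)\le s<\log d$.
In that range the input contains enough entanglement and the storage can hold enough of it,
but a fixed fraction of the copies is lost.

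\subsection{Relation with Reversibility}

Suppose that $R(\rho\to\rho')=r$ and $R(\rho'\to\rho)=1/r$ with $0<r<\infty$.
Converting, storing and converting back shows that $\Est(\rho)=r\Est(\rho')$.
Taking $\rho'$ to be a Bell pair, we see that $\Est(\rho)>E_C(\rho)$ implies irreversibility.
The relation also applies to two mixed states.
For example, two states of Theorem \ref{main1} with local dimensions $d$ and $d'$
can be reversibly interconvertible only at the rate $\log d/\log d'$.

\section{Proofs of Theorems, Propositions and Lemmas}\label{sec:proofs}

\subsection{Proof of Lemma \ref{dep}}\label{p:dep}

Write $V_\varphi=\sqrt w\,I+\beta\proj\Omega$, so that $1-\mu_\varphi=d|\beta|^2$.
The vector $V_\varphi(v\otimes\bar v)$ has squared norm $\bra{v\bar v}W\ket{v\bar v}=1$ and coefficient matrix $\sqrt w\proj v+\beta I$.
Its marginal is therefore $|\beta|^2I$ plus a multiple of $\proj v$.
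Since the trace is one, the marginal equals $\cD_{\mu_\varphi}(\proj v)$.

Positivity of this marginal gives $\mu_\varphi\ge-1/(d-1)$, and $df\ne w$ gives $\mu_\varphi<1$.
For $d=2$ we have $\mu_\varphi=2\sqrt{f(1-f)}\cos\varphi$, which exceeds $-1$.
As $\mu_\varphi$ is continuous and nonconstant, $0<\mu_*<1$ for every $d$.

For $0\le\mu\le1$, the map $\cD_\mu$ is completely positive.
For $-1/(d-1)\le\mu<0$, its composition with the transposition has Choi matrix $\mu\,{\rm Swap}+(1-\mu)I/d\ge0$.
In that case $\cD_\mu^{\otimes N}$ is a completely positive map composed with the transposition of all sites, and so it is positive. \done

\subsection{Proof of Lemma \ref{key}}\label{p:key}

Put $R':=\cD_{\mu_\varphi}^{\otimes N}(R)$.
The map $\cD_{\mu_\varphi}^{\otimes N}$ is positive and its factors are unital.
Hence $R'$ is $\kappa$-regular, with $R'_k=\cD_{\mu_\varphi}^{\otimes N}(R_k)$.
Define
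\[
G(a,b):=\frac{\|(R^{1/2}\otimes I)V_\varphi^{\otimes N}(a\otimes b)\|^2}{\bra aR'\ket a\,\|b\|^2}.
\]
Let $Z_k$ be the maximum of $G$ over the pairs whose first $k$ sites factor out as
$v_1\otimes\cdots\otimes v_k$ in $a$ and as $\bar v_1\otimes\cdots\otimes\bar v_k$ in $b$.
Lemma \ref{dep} and the self-adjointness of $\cD_\mu$ give $Z_N=1$.
We have to bound $Z_0$, so it suffices to prove
\begin{equation}
Z_{k-1}\le(1+C\kappa^2)Z_k. \label{hybrid}
\end{equation}

\emph{Step 1: reduction to one site.}
Fix unit vectors $v_1,\dots,v_{k-1}$.
The remaining vectors are $a\in\C^d\otimes{\cal A}$ and $b\in\C^d\otimes{\cal B}$,
where $\C^d$ is site $k$ and ${\cal A},{\cal B}$ consist of the later sites.
We give ${\cal A}$ the inner product induced by $R'_k$, and ${\cal B}$ its usual one.
All norms and marginals below refer to these inner products.

For unit vectors, $G(a,b)=u(a\otimes b)/r(a)$, where $u$ and $r$ are the quadratic forms obtained from $R$ and $R'$.
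They satisfy
\begin{equation}
e^{-\kappa}u_0\le u\le e^{\kappa}u_0,\qquad e^{-\kappa}\|a\|^2\le r(a)\le e^{\kappa}\|a\|^2, \label{forms}
\end{equation}
where $u_0$ is obtained from $u$ by replacing $R$ with $R_k$.
Since $R_k$ acts trivially on site $k$, the form $u_0$ is that of $W\otimes X$ for some $X>0$ on ${\cal A}\otimes{\cal B}$.
We rescale $u$ and $u_0$ by a common constant so that the maximum of $X$ on unit product vectors is one.

Call a pair of unit vectors \emph{aligned} if it has the form $(v\otimes a',\bar v\otimes b')$ with $\|v\|=1$.
On such a pair, $u_0=\bra{a'b'}X\ket{a'b'}$.
Hence the maximum $Z$ of $G$ over aligned pairs satisfies $Z\ge e^{-2\kappa}$.
We shall show that $G(a,b)\le(1+C\kappa^2)Z$ for all unit $a,b$.
This statement is unaffected by the rescaling, and it implies (\ref{hybrid}).

\emph{Step 2: a separable majorant of $W$.}
Fix unit $a,b$.
Let $e_1,\dots,e_d$ be an eigenbasis of the marginal of $a$ on site $k$, with eigenvalues $\alpha_1\ge\dots\ge\alpha_d$.
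Let $\beta_i$ be the diagonal entries of the marginal of $b$ on site $k$ in the basis $\bar e_i$.
Set
\[
\epsilon^2:=1-\sum_i\alpha_i\beta_i,\qquad
E:=\sum_i\proj{e_i\bar e_i},\qquad
\Theta:=\proj\Omega+I-E.
\]
The operator $\Theta$ is the average of $\proj{z\bar z}$ over $z=\sum_iz_ie_i$,
where the $z_i$ are independent uniform cube roots of unity.
Since $W=wE+(2w-1)(I-E)+(1-w)\Theta$, we have
\[
W\le W':=wE+\max\{2w-1,0\}(I-E)+(1-w)\Theta .
\]
The operator $W'$ is separable, say $W'=\sum_y\proj{g_y}\otimes\proj{h_y}$, and $\tr W'\le d^2$.

Let $a_y=(\bra{g_y}\otimes I)a$, $b_y=(\bra{h_y}\otimes I)b$ and $\pi_y=\|a_y\|^2\|b_y\|^2$.
We omit the indices with $\pi_y=0$.
The expectation of $E$ in $a\otimes b$ is $1-\epsilon^2$.
That of $\Theta$ is one, because the marginal of $a$ is diagonal.
Therefore
\begin{equation}
\sum_y\pi_y=1-c_w\epsilon^2,\qquad c_w:=\min\{w,1-w\}. \label{mass}
\end{equation}
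Let $\xi_y$ be the aligned pair $(e_1\otimes a_y/\|a_y\|,\ \bar e_1\otimes b_y/\|b_y\|)$.
From $W\otimes X\le W'\otimes X$ we obtain
\begin{equation}
u_0(a\otimes b)\le\sum_y\pi_y\,u_0(\xi_y). \label{major}
\end{equation}
In particular, $u_0\le1$ on all unit product vectors.

\emph{Step 3: the aligned pairs are close to $(a,b)$.}
Define the distance of two pairs as the sum of the sines of the angles between the corresponding complex lines.
Write $a=e_1\otimes a'+a_\perp$ and $b=\bar e_1\otimes b'+b_\perp$,
where $a_\perp$ is orthogonal to $e_1\otimes{\cal A}$ and $b_\perp$ to $\bar e_1\otimes{\cal B}$.
We have $1-\epsilon^2\le\alpha_1$ and $1-\epsilon^2\le\beta_1+(1-\alpha_1)$.
Hence $\|a_\perp\|\le\epsilon$ and $\|b_\perp\|\le\sqrt2\epsilon$.

The vector $a_y$ lies within $\epsilon\|g_y\|$ of $\C a'$.
So $a'$ lies within $\epsilon\|g_y\|/\|a_y\|$ of $\C a_y$.
As $\|a_y\|\le\|g_y\|$, the vector $a$ lies within $2\epsilon\|g_y\|/\|a_y\|$ of the line through $e_1\otimes a_y$.
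The same argument for $b$ gives $2\sqrt2\epsilon\|h_y\|/\|b_y\|$.
It follows that
\begin{equation}
\sum_y\pi_y\operatorname{dist}\bigl((a,b),\xi_y\bigr)\le5\epsilon\sum_y\|g_y\|^2\|h_y\|^2\le5d^2\epsilon. \label{close}
\end{equation}

\emph{Step 4: conclusion.}
Let $\kappa\le1$. On pairs of unit vectors, consider
\[
\vartheta:=G-u_0=\frac{u-u_0}{r}+u_0\,\frac{1-r}{r}.
\]
Suppose that a Hermitian form $u_1$ satisfies $-cu_0\le u_1\le cu_0$.
Since $\sqrt{u_0}$ is a seminorm that is at most one on unit product vectors, the Cauchy--Schwarz inequality gives
\[
|u_1(a\otimes b)-u_1(\tilde a\otimes\tilde b)|\le2c\bigl(\|a-\tilde a\|+\|b-\tilde b\|\bigr).
\]
By (\ref{forms}), this applies to $u-u_0$ with $c=2\kappa$. It also applies to $u_0$ with $c=1$.
Likewise, $|1-r|\le2\kappa$ and $|r(a)-r(\tilde a)|\le4\kappa\|a-\tilde a\|$.
All these functions are invariant under phases, and $r\ge1/e$.
Hence there is an absolute constant $c_0$ such that $|\vartheta|\le c_0\kappa$ and $\vartheta$ is $c_0\kappa$-Lipschitz for $\operatorname{dist}$.

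Insert $u_0(\xi_y)\le Z-\vartheta(\xi_y)$ into (\ref{major}). By (\ref{mass}) and (\ref{close}),
\[
u_0(a\otimes b)\le(1-c_w\epsilon^2)\bigl(Z-\vartheta(a,b)\bigr)+5d^2c_0\kappa\epsilon .
\]
Choose $\kappa_0\le1$ with $e^{-2\kappa_0}-c_0\kappa_0\ge1/2$.
Then $Z\ge1/2$ and $Z-\vartheta(a,b)\ge1/2$, and so
\[
G(a,b)\le Z-\frac{c_w}2\epsilon^2+5d^2c_0\kappa\epsilon
\le Z+\frac{25d^4c_0^2}{2c_w}\kappa^2\le(1+C\kappa^2)Z
\]
with $C=25d^4c_0^2/c_w$. \done

\subsection{Proof of Theorem \ref{stab}}\label{p:stab}

We construct a test that accepts $\omega^{\otimes k}$ and that rejects separable states at a better exponent than Rains' bound provides.
Put $N=mk$, $S_0=S(\omega_A)/m$ and $\eta=\frac1m\tr\omega\log W^{\otimes m}$.
All limits are taken as $k\to\infty$ with $\omega$ fixed.

\emph{Step 1: constants.}
Let $h$ be the binary entropy.
Choose $\xi\in(0,1/2]$ with $h(\xi)+2\xi\log d\le\Delta/2$, and set
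\begin{align*}
\gamma&:=\min\Bigl\{\xi\log\frac1{\mu_*},\frac\Delta2\Bigr\},&
\tau&:=e^{-\gamma/4},&
\kappa_1&:=\log\frac{d^2}{1-\tau},\\
\lambda&:=\min\Bigl\{1,\frac{\kappa_0}{\kappa_1},\frac{\gamma}{8C\kappa_1^2}\Bigr\},&
\zeta&:=\frac{\lambda\gamma}8.
\end{align*}
These numbers depend only on $d$, $f$ and $\Delta$.

\emph{Step 2: noise leaves a small subspace.}
Let $P$ be a typical projector of $\omega_A^{\otimes k}$.
It commutes with $\omega_A^{\otimes k}$ and satisfies
\[
\tr P\omega_A^{\otimes k}\to1,\qquad
\tr P\le e^{NS_0+o(N)},\qquad
P\omega_A^{\otimes k}\le e^{-NS_0+o(N)}P.
\]
Expand $P$ in the Hilbert--Schmidt normalized basis of tensor products of Weyl operators.
The coefficients satisfy $\sum_y|\hat P(y)|^2=\tr P$ and $|\hat P(y)|^2\le(\tr P)^2/d^N$.
The map $\cD_\mu^{\otimes N}$ multiplies $\hat P(y)$ by $\mu^{|y|}$, where $|y|$ is the number of nonidentity factors.
At most $e^{N\Delta/2}$ indices have $|y|\le\xi N$.
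Hence, uniformly in $|\mu|\le\mu_*$,
\begin{equation}
\tr\bigl[P\cD_\mu^{\otimes N}(P)\bigr]
\le\tr P\Bigl(\mu_*^{\xi N}+e^{N\Delta/2}\frac{\tr P}{d^N}\Bigr)
\le e^{NS_0-\gamma N+o(N)}. \label{sse}
\end{equation}

From now on $\varphi$ runs over the $N+1$ multiples of $2\pi/(N+1)$ in $[0,2\pi)$. Put
\[
\theta:=\cD_\tau^{\otimes N}(P)>0,\qquad
T:=\sum_\varphi\cD_{\mu_\varphi}^{\otimes N}(\theta)=\sum_\varphi\cD_{\tau\mu_\varphi}^{\otimes N}(P).
\]
Each summand of $T$ is positive by Lemma \ref{dep}.
Let $P'$ be the spectral projector of $T$ for the eigenvalues that are at most $e^{-\gamma N/2}$.
Then $I-P'\le e^{\gamma N/2}T$, and (\ref{sse}) gives
\[
\tr(I-P')\omega_A^{\otimes k}\le o(1)+e^{-NS_0+\gamma N/2+o(N)}\tr PT\to0 .
\]

\emph{Step 3: use of Lemma \ref{key}.}
Let $\theta_l$ be the result of completely depolarizing site $l$ of $\theta$.
Then $(1-\tau)\theta_l\le\theta\le d^2\theta_l$. Also $\theta\ge\tau^NP$.
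By operator monotonicity, $R:=\theta^\lambda$ is $\lambda\kappa_1$-regular and $R\ge\tau^{\lambda N}P$.
(Smoothing by depolarization followed by operator monotonicity is a known device for Wasserstein continuity bounds; see \cite{DR,MSR}.)

Let $a$ be a unit vector in the range of $P'$.
The functional $X\mapsto\bra a\cD_{\mu_\varphi}^{\otimes N}(X)\ket a$ is a state.
Jensen's inequality therefore gives
\[
\bra a\cD_{\mu_\varphi}^{\otimes N}(R)\ket a\le\bra aT\ket a^\lambda\le e^{-\lambda\gamma N/2}.
\]
By Lemma \ref{key}, every unit vector $b$ satisfies
\begin{equation}
\|(P\otimes I)V_\varphi^{\otimes N}(a\otimes b)\|^2
\le\exp\Bigl\{N\Bigl(\frac{\lambda\gamma}4+C\lambda^2\kappa_1^2-\frac{\lambda\gamma}2\Bigr)\Bigr\}
\le e^{-\zeta N}. \label{gain}
\end{equation}

\emph{Step 4: the test.}
Let $\Pi_j$ project onto the subspace in which exactly $j$ of the $N$ pairs are in the state $\Phi$.
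On it, $W^{\otimes N}$ has the eigenvalue $w_j=(df)^jw^{N-j}$.
Fourier inversion gives
\begin{equation}
\Pi_j=\frac{1}{(N+1)\sqrt{w_j}}\sum_\varphi e^{-ij\varphi}V_\varphi^{\otimes N}. \label{fourier}
\end{equation}
Let $\Pi$ be the sum of the $\Pi_j$ with $\log w_j\ge N\eta-N^{2/3}$.
Chebyshev's inequality gives $\tr\Pi\omega^{\otimes k}\to1$.
Define the contraction
\[
Y:=(P\otimes I)\,\Pi\,(P'\otimes I).
\]
Each of its three factors moves a purification of $\omega^{\otimes k}$ by $o(1)$ in norm.
Hence $\tr Y^\dagger Y\omega^{\otimes k}\to1$.
On the other hand, (\ref{gain}) and (\ref{fourier}) show that, for all unit vectors $a$ and $b$,
\[
\|Y(a\otimes b)\|^2\le(N+1)^2e^{-N(\eta+\zeta)+N^{2/3}}.
\]
The same bound holds for $\tr Y^\dagger Y\sigma^{\otimes k}$ whenever $\sigma$ is separable.
Data processing under the test $Y^\dagger Y$ now yields
\[
kD(\omega\|\sigma)\ge(1-o(1))\bigl(N(\eta+\zeta)-o(N)\bigr)-\log2 .
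\]
We divide by $k$, let $k\to\infty$, and minimize over $\sigma$. \done

\subsection{Proof of Proposition \ref{sdpi}}\label{p:sdpi}

We need two facts about the norm $\|\cdot\|_q$ for $q\ge2$.
The Ball--Carlen--Lieb inequality \cite{BCL} gives
\[
\tfrac12\bigl(\|x+y\|_q^2+\|x-y\|_q^2\bigr)\le\|x\|_q^2+(q-1)\|y\|_q^2.
\]
Thus $t\mapsto\|x+ty\|_q^2-(q-1)t^2\|y\|_q^2$ is concave.
If $\tr|x|^{q-2}x^\dagger y=0$, its derivative at zero vanishes, and so
\begin{equation}
\|x+y\|_q^2\le\|x\|_q^2+(q-1)\|y\|_q^2. \label{rx}
\end{equation}
This is the form used in \cite{RX}.
Next, a block matrix $y=(y_{jl})$ with block rows $y_j$ satisfies
\begin{equation}
\|y\|_q^2\le\sum_j\|y_j^\dagger y_j\|_{q/2}=\sum_j\|y_jy_j^\dagger\|_{q/2}\le\sum_{j,l}\|y_{jl}\|_q^2. \label{block}
\end{equation}

For an operator $X$ on $A^{\otimes m}$, write
\[
\tilde X:=(\rho^{\otimes m})^{\frac1{2q}}(X\otimes I)(\rho^{\otimes m})^{\frac1{2q}},\qquad
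\|X\|_*^2:=\tr\rho_A^{\otimes m}X^\dagger X.
\]
We prove $\|\tilde X\|_q\le\|X\|_*$ by induction on $m$. The case $m=0$ is trivial.
Take a $\|\cdot\|_*$-orthonormal basis $E_0=I,E_1,\dots$ of the operators on one copy of $A$, and write $X=\sum_iE_i\otimes X_i$.
Then $\tilde X=x+y$ with
\[
x=\rho^{1/q}\otimes\tilde X_0,\qquad y=\sum_{i\ge1}\tilde E_i\otimes\tilde X_i.
\]
Inequality (\ref{rx}) applies, because $\tr\rho^{1-1/q}\tilde E_i=\tr\rho_AE_i=0$ for $i\ge1$.
By induction, $\|x\|_q\le\|X_0\|_*$.
By (\ref{block}) and induction,
\[
\|y\|_q^2\le\sum_{j,l}\Bigl\|\sum_{i\ge1}(\tilde E_i)_{jl}X_i\Bigr\|_*^2\le\chi_{A,q}(\rho)\sum_{i\ge1}\|X_i\|_*^2.
\]
The last step holds because $\|\cdot\|_*$ is a Hilbert space norm and the matrix $((\tilde E_i)_{jl})_{(j,l),i}$ has squared operator norm $\chi_{A,q}(\rho)$.
This completes the induction.

For $X>0$, Araki's strengthening of the Golden--Thompson inequality \cite{Araki} and the Gibbs variational principle give
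\[
\log\|\tilde X\|_q^q\ge\log\tr\exp\bigl(\log\rho^{\otimes m}+q\log X\otimes I\bigr)
\ge q\tr\omega_A\log X-D(\omega\|\rho^{\otimes m}).
\]
With $Y=X^2$ we obtain, for every $Y>0$,
\[
\tr\omega_A\log Y-\log\tr\rho_A^{\otimes m}Y\le\tfrac2qD(\omega\|\rho^{\otimes m}).
\]
Hence the right-hand side bounds the relative entropy of the outcomes of every projective measurement on $\omega_A$ and $\rho_A^{\otimes m}$.
We apply this to $\omega^{\otimes k}$.
The regularized measured relative entropy equals $D$ \cite{HP}, and the claim follows. \done

\subsection{Proof of Lemma \ref{red}}\label{p:red}

Fix a small $\nu>0$.
Put $m'=\lfloor(1-\nu)n\rfloor$, $\ell=\lfloor\nu n\rfloor$ and $m=m'-\ell$.
Since $s>\Esc(\rho)$, along a subsequence of $n$ there are channels (\ref{kraus}) with $M\le e^{sn}$ and
$F(\Lambda(\rho^{\otimes n}),\rho^{\otimes m'})=e^{-o(n)}$.

Fix a product of two informationally complete rank-one POVMs on $A$ and $B$.
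Measure it on a uniformly random set of $\ell$ output pairs.
Accept if every empirical frequency is within $\nu$ of its probability under $\rho$.
The state $\rho^{\otimes m'}$ is rejected with exponentially small probability.
By monotonicity of the fidelity, the actual output is accepted with probability $P_*=e^{-o(n)}$.

Let $x$ consist of the Kraus index, the random set and the outcomes.
The whole procedure is an instrument with one product Kraus operator for each $x$, and both factors have rank at most $M$.
Let $P_x$ be the probability of $x$, and let $\omega_x$ be the resulting state of the other $m$ pairs.
Our ensemble consists of the accepted $x$ with $P_x>0$, with weights $p_x=P_x/P_*$.
Both marginals of $\omega_x$ have entropy at most $sn$. This gives (c) for small $\nu$ and large $n$.

Suppose that the other $m$ pairs were measured as well.
Apply Hoeffding's inequality for sampling without replacement \cite{Hoe} to each fixed outcome string.
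It shows that the frequencies in the two groups differ by more than $\nu$ only with exponentially small probability.
This probability still tends to zero after conditioning on acceptance.
The conditional mean of the frequencies in the second group is the outcome distribution of $\bar\omega$.
That distribution is thus within $2\nu+o(1)$ of the one for $\rho$ in each entry.
Informational completeness gives (a) for small $\nu$ and large $n$.

For (b), let $\sigma$ be either a closest separable state to $\rho$ or the state $\rho_A\otimes\rho_B$.
Apply the same instrument to $\sigma^{\otimes n}$, and denote the probabilities and states by $Q_x$ and $\sigma_x$.
Each $\sigma_x$ is separable in the first case and a product state in the second.
Data processing for the Petz--R\'enyi divergence $D_\alpha$ with $1<\alpha\le2$, together with $D\le D_\alpha$, gives
\[
P_*^\alpha\sum_xp_x\exp\Bigl\{(\alpha-1)\Bigl[\log\frac{p_x}{Q_x}+D(\omega_x\|\sigma_x)\Bigr]\Bigr\}
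\le e^{(\alpha-1)nD_\alpha(\rho\|\sigma)}.
\]
By Jensen's inequality and $\sum_xp_x\log(p_x/Q_x)\ge0$,
\[
\sum_xp_xD(\omega_x\|\sigma_x)\le nD_\alpha(\rho\|\sigma)+\frac{\alpha}{\alpha-1}\log\frac1{P_*}.
\]
The last term is $o(n)$, and $D_\alpha\to D$ as $\alpha\to1$.
So (b) holds for $\alpha$ close to one, small $\nu$ and large $n$. \done

\subsection{Proofs of Theorem \ref{main1} and Corollary \ref{open}}\label{p:main1}

Let $\rho'$ be any state on $\C^d\otimes\C^d$ with $\Esc(\rho')<\log d-\Delta$.
Apply Lemma \ref{red} with $s$ strictly between these two numbers.
For small $\delta$, Theorem \ref{stab} applies to every $\omega_x$, and hence
$E_R(\rho')+\delta\ge\tr\bar\omega\log W+\zeta$.
Letting $\delta\to0$, we find
\begin{equation}
\Esc(\rho')<\log d-\Delta\quad\Longrightarrow\quad E_R(\rho')\ge\tr\rho'\log W+\zeta(d,f,\Delta). \label{imp}
\end{equation}

For the state $\rho$ of Theorem \ref{main1}, choose $f=x+(1-x)/d$, so that $w=1-x$.
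Then $W$ commutes with $\sigma$ and $\rho=W\sigma$. Therefore
\[
E_R(\rho)\le D(\rho\|\sigma)=\tr\rho\log W.
\]
By (\ref{imp}), $\Esc(\rho)\ge\log d-\Delta$ for every $\Delta>0$.
The bound $\Est(\rho)\le\log d$ is trivial.
Convexity of the entanglement of formation $E_F$ gives $E_C(\rho)\le E_F(\rho)\le x\log d$.

For Corollary \ref{open}, take such a state $\rho$ with $x\log d<\epsilon$, and let $\Delta=\epsilon$.
Both $E_R$ and $E_F$ are continuous \cite{DH,Nie}.
So every $\rho'$ near $\rho$ has $E_F(\rho')<\epsilon$ and violates the right-hand side of (\ref{imp}). \done

\subsection{Proof of Theorem \ref{main2}}\label{p:main2}

The state $\rho_\epsilon:=(1-\epsilon)\rho+\epsilon\rho_A\otimes\rho_B$ is positive definite and has the same marginals as $\rho$.
By continuity, there is $q>4$ such that $\chi_{A,q}(\rho_\epsilon)$ and $\chi_{B,q}(\rho_\epsilon)$ are at most $1/(q-1)$ for all small $\epsilon>0$.
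Put $H=\log\rho_\epsilon-\log(\rho_A\otimes\rho_B)$, and let $H^{(m)}$ be its sum over $m$ pairs.

Let $s>\Esc(\rho)$, take an ensemble from Lemma \ref{red}, and write
\[
D_x:=D(\omega_{x,A}\|\rho_A^{\otimes m})+D(\omega_{x,B}\|\rho_B^{\otimes m}).
\]
Proposition \ref{sdpi}, applied on both sides, gives
\[
I(\omega_x)-\tr\omega_xH^{(m)}=D(\omega_x\|\rho_\epsilon^{\otimes m})-D_x\ge\Bigl(\frac q4-1\Bigr)D_x .
\]
We average over $x$, drop Bob's term in $D_x$, and use (b) and (c). This yields
\[
I(\rho)+\delta-\tr\bar\omega H\ge\Bigl(\frac q4-1\Bigr)\bigl(-\tr\bar\omega_A\log\rho_A-s-\delta\bigr).
\]
As $\delta\to0$, the left-hand side tends to $D(\rho\|\rho_\epsilon)\le-\log(1-\epsilon)$.
Letting $\epsilon\to0$ next, we obtain $s\ge S(\rho_A)$.
By symmetry $s\ge S(\rho_B)$.
The matching upper bound is (\ref{trivial}). \done

\subsection{Proof of Corollary \ref{random}}\label{p:random}

For a pure state $\psi$ we have $\psi(X\otimes I)\psi=(\tr\psi_AX)\psi$.
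Hence $\chi_{A,4}(\psi)=\chi_{B,4}(\psi)=0$, and (i) follows by continuity.

For (ii), write $\rho=GG^\dagger/\tr GG^\dagger$,
where $G$ is a $d^2\times r$ matrix of independent complex Gaussians of variance $d^{-2}$.
Regard its columns as $d\times d$ matrices $G_j$.
We use three standard facts, which hold in probability as $d\to\infty$.
First, $G^\dagger G\to I$.
Second, the least eigenvalue of $d\rho_A$ tends to $(1-r^{-1/2})^2$ \cite{BY}.
Third, the matrices $\sqrt d\,G_j$ converge in mixed moments to a free circular family \cite{Voi}.
Consequently, the Hilbert--Schmidt Gram matrix of the $r^2$ matrices $\sqrt d\,(G_lG_j^\dagger-\delta_{jl}I/d)$ tends to the identity.

If $\tr\rho_AX=0$, then $G^\dagger(X\otimes I)G$ is traceless.
Subtracting a multiple of $I$ from it cannot decrease its Hilbert--Schmidt norm.
Uniformly in such $X$, we therefore have
\begin{align*}
\|\rho^{1/8}(X\otimes I)\rho^{1/8}\|_2^2
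&\le\frac{1+o(1)}{\sqrt r}\sum_{j,l}\bigl|\tr X(G_lG_j^\dagger-\delta_{jl}I/d)\bigr|^2\\
&\le\frac{1+o(1)}{\sqrt r}\,\frac{\|X\|_2^2}{d}
\le\frac{1+o(1)}{\sqrt r\,(1-r^{-1/2})^2}\,\tr\rho_AX^\dagger X.
\end{align*}
For $r\ge25$ the limiting constant is at most $5/16<1/3$.
The same estimate holds for $B$. \done

\subsection{Proofs of Theorem \ref{main3} and Corollary \ref{mc}}\label{p:main3}

Alice can remove and restore the states $\tau_j$ in (\ref{KI}) by local channels.
This changes neither the two rates, nor $E_R(\rho)$, nor $S(\rho_A)-S(\rho)$.
We may thus assume that $A=\bigoplus_jQ_j$ and $\rho=\bigoplus_jp_j\rho_j$.

Let ${\cal N}$ be a channel on $A$ that fixes this state.
Composed with removal and restoration, it fixes the original state.
By the Koashi--Imoto theorem, ${\cal N}$ followed by the pinching onto the blocks is then the identity on each block.
A positive operator whose pinching is supported in $Q_j$ is itself supported in $Q_j$.
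Hence ${\cal N}$ is the identity on each block, and its Stinespring isometry has the form
\begin{equation}
\bigoplus_jI_{Q_j}\otimes\ket{e_j} \label{iso}
\end{equation}
with unit vectors $e_j$.

\emph{Direct part.}
By (\ref{hash}) and the monotonicity of $E_R$ on average \cite{VP},
\[
\sum_jp_j\bigl(S(\rho_{j,B})-S(\rho_j)\bigr)\le E_R(\rho)=\sum_jp_j\bigl(S(\rho_{j,Q_j})-S(\rho_j)\bigr).
\]
So Bob's average entropy does not exceed Alice's.
Let $t<t'<1$. Alice measures $j$ on each copy and announces the results.
With probability tending to one, the parties obtain at least $\lfloor t'p_jn\rfloor$ copies of each $\rho_j$.
They keep that many and apply Schumacher compression on both sides, at any rate above $\sum_jp_jS(\rho_{j,Q_j})$.
To regenerate, they draw $\lfloor tn\rfloor$ new labels independently from $p$ and arrange the decompressed copies accordingly.
They have enough copies with probability tending to one.

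\emph{Converse part.}
Let $s>\Esc(\rho)$, take an ensemble from Lemma \ref{red}, and let $X$ be its classical label.
Choose $k\in\{1,\dots,m\}$ uniformly.
Let $\xi$ be the joint state of $AB:=A_kB_k$ and $U:=(k,X,A_1\cdots A_{k-1})$.
Then $\xi_{AB}=\bar\omega$. The chain rule and (c) give
\[
S(A|U)_\xi=\tfrac1mS(A^m|X)\le s+\delta.
\]
Strong subadditivity, (\ref{hash}), (b) and the assumption on $\rho$ give
\[
S(B|AU)_\xi\ge\tfrac1mS(B^m|A^mX)\ge-E_R(\rho)-\delta=S(B|A)_\rho-\delta.
\]
Thus the conditional mutual information $I(U:B|A)_\xi$ tends to zero with $\delta$.
The rest is a compactness argument of the kind used for source coding in \cite{KW}.

By the Fawzi--Renner theorem \cite{FR}, there is a channel ${\cal R}:A\to AU$ with
$-2\log F(\xi,{\cal R}(\xi_{AB}))\le I(U:B|A)_\xi$.
Hence $\|{\cal R}(\rho)-\xi\|_1\to0$.
The Alicki--Fannes inequality \cite{AF} does not depend on $\dim U$, so $S(A|U)_{{\cal R}(\rho)}\le s+o(1)$.

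Put ${\cal N}_\delta=\tr_U\circ{\cal R}$, and dilate ${\cal R}$ to an isometry $A\to AUU'$.
Then $UU'$ is an environment for ${\cal N}_\delta$, and strong subadditivity gives
\[
S(A|U)_{{\cal R}(\rho)}\ge S(A|UU')=S(\rho_A)-S_e({\cal N}_\delta).
\]
Here $S_e({\cal N})$ is the entropy of the environment on the input $\rho_A$.
It equals the entropy of the state obtained by applying ${\cal N}$ to a purification of $\rho_A$, and so it is continuous in ${\cal N}$.

Along a sequence $\delta\to0$, the channels ${\cal N}_\delta$ converge to a channel ${\cal N}$ on $A$ that fixes $\rho$.
By (\ref{iso}), $S_e({\cal N})=S(\sum_jp_j\proj{e_j})\le H(p)$.
We conclude that $s\ge S(\rho_A)-H(p)=\sum_jp_jS(\rho_{j,Q_j})$.

\emph{Maximally correlated states.}
Comparison with the separable state $\sum_ic_{ii}\proj{ii}$ shows that equality holds in (\ref{hash}).
The state $\rho$ is block diagonal with respect to the connected components.
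A channel on $A$ that fixes $\rho$ fixes $\ket i\bra k$ whenever $c_{ik}\neq0$.
Its isometry therefore maps $\ket i$ to $\ket i\otimes e_i$, and $e_i=e_k$ along each edge.
So the components give a decomposition (\ref{KI}) with trivial $N_j$, and Theorem \ref{main3} yields $H(Y|J)$. \done

\section{Conclusion}\label{sec:concl}

We have determined the optimal rate of LOCC compression, with an exponential strong converse, for three classes of mixed states.
The memory needed to keep a mixed state can be far larger than the entanglement needed to create it.
For isotropic states, any nonzero entanglement requires the whole local system to be kept.

Several questions remain.
We have no formula for an arbitrary state.
In particular, we do not know whether the upper bound in (\ref{trivial}) is exact for almost every entangled state,
and our exact formulas cover no state that is known to be bound entangled.
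Below the storage rate, we have shown that a positive fraction of the copies is lost.
Our bound on this fraction depends on the state and on the rate, and we have not determined the full trade-off.
Finally, it would be interesting to find the second-order regions around the corner points identified here.

\end{document}
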